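\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Federated Learning with Arbitrary Compressors via Regularized Error Correction on Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error correction allows Federated Learning (FL) to run with heavily compressed messages. Its standard guarantees depend on a contraction ratio $\delta$, and they say nothing when the number of rounds $T$ is below $1/\delta$. The FLARE algorithm of Greidi and Cohen was tested in exactly this regime.

We show that for convex $G$-Lipschitz losses no contraction is needed: only the solution has to be compressible. For any compression map and any vector $u$ we define an encoding variance, which is zero when the map returns a nearest message and $u$ is itself a message. Our algorithm applies error correction to local models and regularizes each local loss by the accumulator. Given bounds $R$ on the norm of a solution and $V$ on its combined uplink and downlink encoding variance, its expected error is at most $G(7R+\sqrt{2V})/\sqrt T$. This holds in every dimension and for arbitrarily heterogeneous clients, with one message per link, direction and round.

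For Top-$K$ and rank-$K$ messages in dimension at least $2KT$, this gives the minimax error on every symmetric convex class of solutions, up to absolute constants, among schemes that output a linear combination of the broadcasts. It is the uncompressed rate plus the error of pruning the solution. For any class of $2^b$ models of norm at most $R$, $O(bG^2R^2/\epsilon^2)$ bits per link give accuracy $\epsilon$, and for large $b$ deterministic protocols cannot do better in general. Finally, schemes that evaluate gradients only at linear combinations of the broadcasts cannot match our guarantee. For a suitable message set their error is $\Omega(GR\,T^{-1/4})$, even with randomization, while ours is $O(GR\,T^{-1/2})$.
\end{abstract}

\section{Introduction}

In FL, a parameter server (PS) trains a model on data that stays with the clients \cite{mcmahan}. The models are large and the links are slow, so messages are compressed. Common choices keep the $K$ largest entries of an update (Top-$K$) \cite{stich}, a low-rank approximation \cite{vogels}, or the signs \cite{seide}. Error Correction (EC) stores what was left out in a local accumulator and sends it later \cite{seide,stich,karimireddy}. Under strong compression the stored updates are out of date when they arrive, which is known as the staleness effect \cite{lin}.

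The standard theory describes a compressor $C$ by a single number $\delta$, through the condition
\begin{equation}\label{eq:contractive}
\E\|z-C(z)\|^2\le(1-\delta)\|z\|^2\quad\text{for all }z.
\end{equation}
For Top-$K$ in dimension $d$, $\delta=K/d$. Consider convex $G$-Lipschitz losses with a solution of norm $R$. After $T$ rounds, EC has error $O(GR/\sqrt{\delta T})$ for one client \cite{karimireddy} and for many \cite{islamov}. With a downlink compressor of ratio $\delta_0$, the bound in \cite{islamov} is $O(GR/\sqrt{\delta_0\delta T})$. Yang, Li and Zhang \cite{yang} recently recovered $O(GR/\sqrt{\delta T})$ for $\delta_0=\delta$, by spreading each transmission over about $1/\delta$ rounds.

Greidi and Cohen \cite{flare} proposed to counter staleness by adding to each client's loss a regularizer built from its accumulator. Their algorithm, FLARE, trains VGG networks with $\delta=10^{-5}$ in 1000 to 3000 rounds. Thus $\delta T\le0.03$, and each client leaves at least $97\%$ of the coordinates unsent. In this regime all the bounds above exceed the error $GR$ of the initial model. The analysis in \cite{flare} also depends on $\delta$, and it concerns one client and a regularized objective that moves with the accumulator.

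Dimension dependence has been avoided in more structured settings. Richt\'arik, Gasanov and Burlachenko \cite{rare} exploit sparse features. Acharya, De Sa, Foster and Sridharan \cite{acharya} treat $\ell_1$-bounded and matrix models with identically distributed data, passing randomly sparsified iterates from machine to machine. The closest work is the federated Frank--Wolfe method of Dadras, Banerjee, Prakhya and Yurtsever \cite{fedfw}. For smooth convex losses on a constraint set, its clients upload extreme points of that set, and the error is $O(1/\sqrt T)$.

Two questions are raised by \cite{flare}. What limits training with a given compressor when $\delta T\ll1$? And can local regularization achieve something that error correction at the shared model cannot? We answer both for convex Lipschitz losses.

\subsection{Main Results}

For any map $C$, possibly randomized, define the \emph{encoding variance} of a vector $u$ by
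\begin{equation}\label{eq:V}
V_C(u)=\sup_{z}\Big\{\E\|z-C(z)\|^2-\|z-u\|^2\Big\}\in[0,\infty].
\end{equation}
If $C$ returns a nearest point of some set of messages, then $V_C(u)$ is at most the variance of any unbiased one-message encoding of $u$.

First, we give an algorithm, Regularized Error Accumulation on Models (REAM), whose error depends on the compressors only through the encoding variance of the solution (Theorem~\ref{thm:main}). Nothing is assumed about how well gradients compress. For example, suppose that a solution differs from the initial model by a matrix of rank $K$. Then rank-$K$ messages in both directions give error $7GR/\sqrt T$, even when the clients are heterogeneous and all gradients have full rank. Restarting the algorithm gives a stationarity guarantee for smooth non-convex Lipschitz losses (Theorem~\ref{thm:nonconvex}).

Second, we show that the bound is sharp in two senses. For Top-$K$ and rank-$K$ messages in dimension at least $2KT$, it is the minimax error on every symmetric convex class, among schemes that output a linear combination of the broadcasts (Theorem~\ref{thm:prune}). In this worst-case sense, compressed training is as accurate as uncompressed training followed by pruning. For a class of $2^b$ models, the bound gives $O(bG^2R^2/\epsilon^2)$ bits per link. If $2^b\ge(GR/\epsilon)^4$ and $\epsilon/(GR)$ is small, some class requires this many bits from every deterministic protocol (Theorem~\ref{thm:bits}).

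Third, we prove a staleness barrier for schemes that evaluate gradients only at linear combinations of the broadcasts. For a specially constructed message set, every such scheme has error $\Omega(GR\,T^{-1/4})$ on problems where REAM has error $O(GR\,T^{-1/2})$ (Theorem~\ref{thm:barrier}). For Top-$K$ itself, with $K\ge\sqrt T$ and $d\ge KT$, every deterministic scheme of this kind loses a factor of order $\sqrt{\log T}$ (Theorem~\ref{thm:topk}).

The upper bound builds on known ideas. Comparing a greedy choice with a random one is the argument of Maurey and Barron \cite{pisier,barron}, and accumulating the error of a fixed target is herding \cite{welling}. Feeding accumulators back into the loss is the drift-plus-penalty method \cite{neely}. Auxiliary iterates give the rate $1/\sqrt T$ in centralized nonsmooth projection-free optimization \cite{moles,asgari}, and a quadratic consensus penalty is used in \cite{fedfw}. Our contribution is the quantity \eqref{eq:V}, an algorithm that attains it for arbitrary maps on both links, and the lower bounds.

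\section{System Model and Problem Statement}

The system consists of a PS and $N$ clients. Client $i$ holds a loss $F^i:\R^d\to\R$, and the goal is to minimize
\[
F(w)=\frac1N\sum_{i=1}^N F^i(w).
\]
The losses may be unrelated to each other. The initial model is $0$, so a solution is to be read as an update to the initialization. Matrix models are included, with the Frobenius norm.

Training takes $T$ rounds. In each round, client $i$ obtains one stochastic subgradient of $F^i$ and sends one output of its compressor $C^i$. The PS then broadcasts one output of its compressor $C^0$. A compressor is any measurable map from $\R^d$ to $\R^d$, and it may use fresh randomness at each call. We call it a \emph{nearest-point compressor} for a closed message set $\cS$ if it returns a point of $\cS$ closest to its input. Top-$K$, the rank-$K$ truncated singular value decomposition, and the scaled sign $z\mapsto(\|z\|_1/d)\,\mathrm{sign}(z)$, with $\mathrm{sign}(0)=1$, are all of this kind.

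\noindent\textbf{Notations:} Client indices are written as superscripts and round indices as subscripts. We write $\|\cdot\|$ for the Euclidean norm and $\avg$ for the average over clients. Table~\ref{tab} lists the main symbols.

\begin{table}[h]
\centering
\caption{Notations}\label{tab}
\begin{tabular}{|l|l|}
\hline
$x^i_t$ & Local model of client $i$\\
$s^i_t,\ m_t$ & Uplink message, broadcast message\\
$A^i_t$ & Sum of local models minus sum of uplink messages\\
$Q^i_t$ & Sum of uplink messages minus sum of broadcasts\\
$\gamma,\ \tau$ & Learning rate, regularization coefficient\\
$G,\ R,\ V$ & Bounds on gradients, solution norm, encoding variance\\
\hline
\end{tabular}
\end{table}

\section{The Regularized Error Accumulation on Models (REAM) Algorithm}

\subsection{Introduction to REAM}

Suppose first that a sender already knows the solution $u$. It can feed $u$ itself to an error accumulator in every round:
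\[
m_t=C(A_{t-1}+u),\qquad A_t=A_{t-1}+u-m_t .
\]
Taking $z=A_{t-1}+u$ in \eqref{eq:V} gives $\E\|A_t\|^2\le\E\|A_{t-1}\|^2+V_C(u)$. The average of $T$ messages is therefore within $\sqrt{V_C(u)/T}$ of $u$ in root mean square.

In FL nobody knows $u$. Each client feeds in its current local model instead, and that model may compress badly. REAM therefore charges the client, in its loss, for the growth of its accumulator. A learner with small regret then does nearly as well as the fixed choice $u$, on the sum of the loss and the charge.

\subsection{Algorithm Description}

Initialize $x^i_0=A^i_0=Q^i_0=0$. Round $t=1,\dots,T$ has three stages.
\begin{itemize}
\item \textbf{Stage 1 (regularized local step).} Client $i$ obtains a stochastic subgradient $g^i_t$ of $F^i$ at $x^i_{t-1}$ and sets
\begin{equation}\label{eq:local}
x^i_t=\arg\min_{\|x\|\le R}\Big\{\ip{g^i_t}{x}+\frac{\|x-x^i_{t-1}\|^2}{2\gamma}+\frac\tau2\|x+A^i_{t-1}\|^2\Big\}.
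\end{equation}
This is the projection of $(x^i_{t-1}-\gamma g^i_t-\gamma\tau A^i_{t-1})/(1+\gamma\tau)$ onto the ball.
\item \textbf{Stage 2 (uplink).} Client $i$ sends $s^i_t$ and updates its first accumulator:
\[
s^i_t=C^i\Big(\tfrac12\big(A^i_{t-1}+x^i_t-Q^i_{t-1}\big)\Big),\qquad A^i_t=A^i_{t-1}+x^i_t-s^i_t .
\]
\item \textbf{Stage 3 (downlink).} The PS broadcasts $m_t$, and each client updates its second accumulator:
\[
m_t=C^0\big(\avg(Q^i_{t-1}+s^i_t)\big),\qquad Q^i_t=Q^i_{t-1}+s^i_t-m_t .
\]
\end{itemize}
The output is $w=\frac1T\sum_{t=1}^Tm_t$, which every party knows. Each client stores three vectors. The PS stores only $\avg Q^i_t$ and the running sum of the broadcasts.

\subsection{Further Observations}

\noindent\textbf{The two accumulators:} The vector $A^i_t$ records what client $i$ has not yet sent, and $Q^i_t$ records its disagreement with the PS. For nearest-point compressors, Stages 2 and 3 each choose the message that minimizes the same energy, $\avg(\|A^i\|^2+\|Q^i\|^2)$. This is why the costs of the two links add.

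\noindent\textbf{Relation to FLARE:} The last term of \eqref{eq:local} follows the proposal of \cite{flare} to put the accumulator into the local loss. Here the accumulator holds unsent models, whereas in \cite{flare} it holds unsent updates. Also, the local model is never reset to the global one.

\section{Convergence Analysis}

\begin{assumption}\label{a:grad}
Each $F^i$ is $G$-Lipschitz. Given the past, a stochastic subgradient $g$ of $F^i$ at $x$ satisfies $\E g\in\partial F^i(x)$ and $\E\|g\|^2\le G^2$. The noise may be correlated across clients.
\end{assumption}
\begin{assumption}\label{a:convex}
Each $F^i$ is convex.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:grad} and \ref{a:convex} hold, and let $C^0,\dots,C^N$ be arbitrary compressors. Fix $R>0$ and $V\ge0$, and run REAM with
\[
\gamma=\frac{R}{G\sqrt T},\qquad \tau=G\sqrt{\frac{2}{T(V+5R^2)}}.
\]
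Then every $u$ with $\|u\|\le R$ and $V_{C^0}(u)+2\avg V_{C^i}(u)\le V$ satisfies
\begin{equation}\label{eq:main}
\E F(w)-F(u)\le\frac{G\,(7R+\sqrt{2V})}{\sqrt T}.
\end{equation}
\end{theorem}
All proofs are given in the Appendix. The next lemma bounds the encoding variance of the usual compressors.

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[(a)] If $C$ is a nearest-point compressor for $\cS$, then $V_C(u)\le\E\|\xi-u\|^2$ for every random $\xi\in\cS$ with mean $u$. In particular, $V_C=0$ on $\cS$.
\item[(b)] For Top-$K$, $V_C(u)\le\|u\|_1^2/K$. For rank-$K$ truncation, $V_C(u)\le\|u\|_{\rm nuc}^2/K$, where $\|\cdot\|_{\rm nuc}$ is the nuclear norm.
\item[(c)] For the scaled sign, $V_C(u)\le d\|u\|_\infty^2-\|u\|^2$.
\item[(d)] Under \eqref{eq:contractive}, $V_C(u)\le(1/\delta-1)\|u\|^2$.
\end{enumerate}
\end{lemma}

For contractive compressors with ratios $\delta_0,\dots,\delta_N$, part (d) turns \eqref{eq:main} into
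\[
O\Big(GR\sqrt{(1/\delta_0+\avg 1/\delta_i)/T}\Big).
\]
This recovers the unconstrained convex rates quoted in the Introduction, with a cost that is additive over the two links and with no blocking of rounds. By part (b), Top-$K$ or rank-$K$ messages and a solution of $\ell_1$ or nuclear norm at most $B$ give
\[
O\Big(\frac{GR}{\sqrt T}+\frac{GB}{\sqrt{KT}}\Big).
\]
For Top-$K$, the dimension in the EC bound $GR\sqrt{d/(KT)}$ is thus replaced by the effective sparsity $B^2/R^2$.

We next drop convexity.

\begin{theorem}\label{thm:nonconvex}
Let Assumption \ref{a:grad} hold, let each $F^i$ have an $L$-Lipschitz gradient, and let $F(0)-\inf F\le\Delta$. Let all links use a nearest-point compressor $C$ for a closed union of lines through the origin. Set $w_0=0$. For $k=0,\dots,J-1$, obtain $w_{k+1}$ from $n$ rounds of REAM with the origin moved to $w_k$, $R=\sqrt{\Delta/(3LJ)}$ and $V=0$. Then
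\[
\frac1J\sum_{k=0}^{J-1}\E\|C(\nabla F(w_k))\|\le\sqrt{\frac{12L\Delta}{J}}+\frac{7G}{\sqrt n}.
\]
\end{theorem}
For small $\epsilon$, the compressed gradient therefore falls below $\epsilon$ within $O(L\Delta G^2/\epsilon^4)$ rounds, in any dimension. Note that the theorem controls $C(\nabla F)$, for instance the $K$ largest entries, and not the whole gradient.

\section{Lower Bounds}

\subsection{Sparse and Low-Rank Training}

Call $U\subset\R^d$ \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Its \emph{pruning error} $\rho$ is the largest distance from a point of $U$ to the set of $KT$-sparse vectors. A \emph{sparse scheme} is any randomized procedure in which each client obtains one stochastic subgradient per round, at any point, and whose output is a linear combination of $T$ broadcasts that are $K$-sparse. Its uplink is unrestricted.

\begin{theorem}\label{thm:prune}
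Let $d\ge2KT$, and let $U$ be compact, convex and symmetric, with $R=\max_{u\in U}\|u\|>0$. Consider all problems that satisfy Assumptions \ref{a:grad} and \ref{a:convex} and have a minimizer in $U$. For every $N$, the minimax expected error $\mathrm{Err}$ of sparse schemes satisfies
\[
\frac G{13}\Big(\frac R{\sqrt T}+\rho\Big)\le\mathrm{Err}\le G\Big(\frac{7R}{\sqrt T}+6\rho\Big).
\]
REAM with Top-$K$ on all links attains the upper bound. The same holds for $d_1\times d_2$ matrices with $\min(d_1,d_2)\ge2KT$, when sparsity is replaced by rank and symmetry by invariance under left and right orthogonal transformations.
\end{theorem}

\subsection{Communication in Bits}

Taking a finite class of models as the message set gives a bound in terms of description length.

\begin{theorem}\label{thm:bits}
Let the losses be convex and $G$-Lipschitz, with exact subgradients.
\begin{enumerate}
\item[(a)] Let $H$ be any set of at most $2^b$ vectors of norm at most $R$. A deterministic protocol finds $w$ with $F(w)\le\min_HF+\epsilon$, using $b\lceil49G^2R^2/\epsilon^2\rceil$ bits per link and direction.
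\item[(b)] There is an absolute constant $c>0$ with the following property. If $\epsilon\le cGR$ and $2^b\ge(GR/\epsilon)^4$, then for $N=2$ and some such $H$, every deterministic protocol with this guarantee uploads at least $c\,bG^2R^2/\epsilon^2$ bits in the worst case. This holds for arbitrary messages and unlimited local computation.
\end{enumerate}
\end{theorem}

\subsection{The Staleness Barrier}

A \emph{shared-model scheme} for a message set $\cS$ broadcasts one element of $\cS$ per round. Let $L_t$ be the span of its first $t$ broadcasts, with $L_0=\{0\}$. After broadcast $t$, it may obtain the exact loss value and the minimum-norm subgradient at any finite number of points of $L_t$. Its uplink is unrestricted, and its output lies in $L_T$. The class contains double-way EC \cite{tang} and unconstrained Safe-EF \cite{islamov} with broadcasts in $\cS$, and the one-client, one-step form of FLARE analyzed in \cite{flare}. It is closed under adding momentum, weight decay or iterate averaging.

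\begin{theorem}\label{thm:barrier}
For every $T$ there are a dimension and a finite union of lines $\cS$, with nearest-point compressor $C$, for which the following holds. For every randomized shared-model scheme there is a convex $G$-Lipschitz loss, common to all clients, that has a minimizer $u$ with $\|u\|^2+V_C(u)\le R^2$ and on which the expected error is at least
\[
\frac{GR}{12\,T^{1/4}}.
\]
\end{theorem}

\begin{theorem}\label{thm:topk}
There are absolute constants $c>0$ and $T_0$ for which the following holds. Let $T\ge T_0$, $K\ge\sqrt T$ and $d\ge KT$. For every deterministic shared-model scheme with $K$-sparse broadcasts there is a convex $G$-Lipschitz loss, common to all clients, that has a minimizer $u$ with $\|u\|\le R$ and $\|u\|_1\le R\sqrt K$ and on which the error is at least
\[
c\,GR\sqrt{\frac{\log T}{T}}.
\]
\end{theorem}

In both settings Theorem~\ref{thm:main} applies with $V=3R^2$. REAM therefore has error at most $10GR/\sqrt T$, although it also compresses the uplink and uses one subgradient per round. Both proofs use maxima of slightly offset functions, as in Nemirovski and Yudin \cite{ny}. The exponent $1/4$ is that of the online Frank--Wolfe method \cite{hazan}.

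\section{Conclusion}

For convex Lipschitz losses, the cost of compression is bounded by the encoding variance of the solution, whatever the compressor. This gives minimax rates for sparse and low-rank training in a regime where most of the model is never transmitted. It also supports the idea behind FLARE: regularizing local models by the accumulator achieves a guarantee that no shared-model scheme can match.

The results have limits. REAM needs bounds on $R$ and $V$, and all clients take part in every round. We prove no speedup in $N$ under independent noise, and we do not claim optimality for contractive compressors when $T\gg1/\delta$. The polynomial separation uses an artificial message set, and the separation for Top-$K$ is logarithmic and asymptotic. We report no experiments.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $u$ as in the statement. Its encoding variances are finite, so by \eqref{eq:V} and induction all vectors below have finite second moments. Define
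\[
e^i_t=\|A^i_t-u\|^2+\|Q^i_t\|^2,\qquad X^i_t=A^i_{t-1}+x^i_t,\qquad P^i_t=Q^i_{t-1}+s^i_t .
\]
We omit the client index where no confusion arises.

\emph{Downlink.} For every $v$,
\[
\avg\|P_t-v\|^2=\|\avg P_t-v\|^2+\avg\|P_t-\avg P_t\|^2 .
\]
Use this with $v=m_t$ and with $v=u$, and apply \eqref{eq:V} at $z=\avg P_t$. Since $Q_t=P_t-m_t$,
\begin{equation}\label{eq:down}
\E\avg\|Q_t\|^2\le\E\avg\|P_t-u\|^2+V_{C^0}(u).
\end{equation}

\emph{Uplink.} Put $z=(X_t-Q_{t-1})/2$. For every $v$,
\[
\|X_t-v\|^2+\|Q_{t-1}+v\|^2=2\|z-v\|^2+\tfrac12\|X_t+Q_{t-1}\|^2 .
\]
Use this with $v=s_t$ and with $v=u$, and apply \eqref{eq:V}. This gives
\begin{equation}\label{eq:up}
\E\big[\|A_t\|^2+\|P_t\|^2\big]\le\E\big[\|X_t-u\|^2+\|Q_{t-1}+u\|^2\big]+2V_{C^i}(u).
\end{equation}
Since $A_t+P_t=X_t+Q_{t-1}$, we also have
\[
\|A_t-u\|^2+\|P_t-u\|^2=\|A_t\|^2+\|P_t\|^2-2\ip{X_t+Q_{t-1}}{u}+2\|u\|^2 .
\]
Combine this identity with \eqref{eq:down} and \eqref{eq:up}. The terms in $\ip{Q_{t-1}}{u}$ cancel, leaving
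\[
\E\avg e_t\le\E\avg\big[\|X_t-2u\|^2+\|Q_{t-1}\|^2\big]+V .
\]
Write $q=x_t-u$, so that $X_t-2u=(A_{t-1}-u)+q$. Then
\[
\|X_t-2u\|^2=\|A_{t-1}-u\|^2+2\ip{X_t}{q}-4\ip{u}{q}-\|q\|^2 ,
\]
and the last two terms sum to at most $4\|u\|^2$. Hence
\begin{equation}\label{eq:energy}
\E\avg e_t\le\E\avg e_{t-1}+2\,\E\avg\ip{X_t}{x_t-u}+V+4R^2 .
\end{equation}

\emph{Local step.} Since $\|u\|\le R$, the optimality condition of \eqref{eq:local} gives
\[
\ip{g_t+\tau X_t}{x_t-u}\le\frac{\|x_{t-1}-u\|^2-\|x_t-u\|^2-\|x_t-x_{t-1}\|^2}{2\gamma}.
\]
Add the inequality $\ip{g_t}{x_{t-1}-x_t}\le\frac\gamma2\|g_t\|^2+\frac1{2\gamma}\|x_t-x_{t-1}\|^2$, sum over $t$, and average over clients. Using \eqref{eq:energy} and $e_0\le R^2$, we obtain
\begin{equation}\label{eq:regret}
\E\avg\Big[\sum_{t=1}^T\ip{g_t}{x_{t-1}-u}+\frac\tau2e_T\Big]\le\frac{R^2}{2\gamma}+\frac{\gamma G^2T}2+\frac{\tau T}2(V+5R^2).
\end{equation}

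\emph{Output.} Let $\bar x^i=\frac1T\sum_{t=0}^{T-1}x^i_t$. By convexity and unbiasedness,
\begin{equation}\label{eq:jensen}
T\,\E\big[F^i(\bar x^i)-F^i(u)\big]\le\E\sum_{t=1}^T\ip{g^i_t}{x^i_{t-1}-u}.
\end{equation}
The updates give $A^i_T+Q^i_T=\sum_{t=1}^T(x^i_t-m_t)=T(\bar x^i-w)+x^i_T$. Therefore
\[
T\|\bar x^i-w\|\le\|A^i_T-u\|+\|Q^i_T\|+\|u-x^i_T\|\le\sqrt{2e^i_T}+2R ,
\]
and the Lipschitz property yields
\begin{equation}\label{eq:lip}
T\big[F^i(w)-F^i(\bar x^i)\big]\le G\sqrt{2e^i_T}+2GR\le\frac\tau2e^i_T+\frac{G^2}\tau+2GR .
\end{equation}
Add \eqref{eq:jensen} and \eqref{eq:lip}, average over clients, and apply \eqref{eq:regret}:
\[
\E F(w)-F(u)\le\frac{R^2}{2\gamma T}+\frac{\gamma G^2}2+\frac\tau2(V+5R^2)+\frac{G^2}{\tau T}+\frac{2GR}T .
\]
With the stated $\gamma$ and $\tau$, the right side is at most $G(3R+\sqrt{2V+10R^2})/\sqrt T$. This implies \eqref{eq:main}. \hfill$\square$

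\subsection{Proof of Lemma~\ref{lem:V}}

(a) For every $z$, $\|z-C(z)\|^2\le\E\|z-\xi\|^2=\|z-u\|^2+\E\|\xi-u\|^2$.

(b) Let $u\ne0$ and $p_j=\min\{1,K|u_j|/\|u\|_1\}$. The polytope $\{p\in[0,1]^d:\sum_jp_j\le K\}$ has $0/1$ vertices. So there is a random set of at most $K$ coordinates that contains each $j$ with probability $p_j$. Let $\xi_j=u_j/p_j$ on this set and $\xi_j=0$ elsewhere. Then $\E\xi=u$ and
\[
\E\|\xi-u\|^2\le\sum_{0<p_j<1}\frac{u_j^2}{p_j}\le\frac{\|u\|_1^2}K .
\]
Now apply (a). For matrices, apply the same construction to the singular values of $u$.

(c) Apply (a) with $\xi_j\in\{\pm\|u\|_\infty\}$ of mean $u_j$.

(d) The expression in \eqref{eq:V} is at most $-\delta\|z\|^2+2\ip zu-\|u\|^2\le(1/\delta-1)\|u\|^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

The proof of Theorem~\ref{thm:main} uses convexity only in \eqref{eq:jensen}. Here $F^i+\frac L2\|\cdot\|^2$ is convex. On the ball of radius $R$, Jensen's inequality for $F^i$ therefore holds up to $LR^2/2$, and the gradient inequality holds up to $2LR^2$. So \eqref{eq:main} remains true with an extra term $5LR^2/2$.

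For a union of lines $\cS$, we have $\|C(g)\|=\max\{\ip gv:v\in\cS,\ \|v\|\le1\}$. Condition on $w_k$, let $v$ attain this maximum for $g=\nabla F(w_k)$, and take $u=-Rv\in\cS$. Then $V_C(u)=0$, and smoothness gives $F(w_k+u)\le F(w_k)-R\|C(g)\|+LR^2/2$. Hence
\[
\E F(w_{k+1})\le\E F(w_k)-R\,\E\|C(\nabla F(w_k))\|+3LR^2+\frac{7GR}{\sqrt n}.
\]
Sum over $k$, divide by $RJ$, and substitute the value of $R$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:prune}}

\emph{Upper bound.} Let $u\in U$ be a minimizer, and let $u'$ keep its $KT$ largest entries, so that $\|u-u'\|\le\rho$. Averaging over sign changes shows that $u'\in U$. Make its entries nonnegative and average over the permutations of $2KT$ coordinates that contain its support. The result is a point of $U$ with $2KT$ entries equal to $\|u'\|_1/(2KT)$. Its distance to the $KT$-sparse vectors is $\|u'\|_1/(2\sqrt{KT})$, so $\|u'\|_1^2\le4KT\rho^2$.

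By Lemma~\ref{lem:V}(b), Theorem~\ref{thm:main} applies to $u'$ with $V=12T\rho^2$. The error is at most $7GR/\sqrt T+(\sqrt{24}+1)G\rho$, and $\sqrt{24}+1<6$.

\emph{Lower bound.} The output is $KT$-sparse. If $u\in U$ attains $\rho$, the common loss $G\|w-u\|$ therefore forces error at least $G\rho$.

For the other term we use the standard two-point argument \cite{ny}. Choose a unit vector $v$ with $\pm Rv\in U$, and put $\alpha=1/(4\sqrt T)$. For $\theta\in\{\pm1\}$, let $\xi_1,\dots,\xi_T$ be independent signs of mean $\alpha\theta$. Give every client the loss $G\,\E|\ip vw-\xi_1R|$, and answer all queries of round $t$ with a subgradient of $G|\ip vw-\xi_tR|$. The point $\theta Rv$ is a minimizer, and the error is at least $\alpha GR$ whenever $\theta\ip vw\le0$.

The two laws of $(\xi_t)$ have Kullback--Leibler divergence at most $3\alpha^2T=3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. So for some $\theta$ the event $\theta\ip vw\le0$ has probability at least $1/3$, and the expected error is at least $GR/(12\sqrt T)$. Finally, $\max\{x/12,y\}\ge(x+y)/13$.

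\emph{Matrices.} The diagonal matrices in $U$ form a symmetric convex set of vectors with the same $R$. By the Eckart--Young theorem it also has the same $\rho$. Apply the upper bound argument to the singular values of $u$. The lower bound is unchanged, because the output has rank at most $KT$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:bits}}

(a) Run REAM with a deterministic nearest-point compressor for $H$ on all links. Each message takes $b$ bits, and Theorem~\ref{thm:main} applies to every $u\in H$ with $V=0$.

(b) By scaling, let $G=R=1$. Put $d=2^b$ and $k=\lfloor(32\epsilon)^{-2}\rfloor$, and let $H$ be the standard basis. We use the following fact: for $2k\le d$, deciding deterministically whether two $k$-subsets of $[d]$ are disjoint takes at least $\log_2\binom dk$ bits, because the disjointness matrix has full rank \cite{kn}.

Given $k$-subsets $S_1$ and $S_2$, define
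\[
F^i(w)=\frac{\|w\|_{(2k)}-2\sum_{j\in S_i}w_j}{16\sqrt k}+\frac12\max\{\|w\|-1,0\},
\]
where $\|w\|_{(2k)}$ is the sum of the $2k$ largest magnitudes. The first term is convex and $\frac14$-Lipschitz, so $F^i$ is convex and $1$-Lipschitz. If the sets are disjoint, then $F\ge0$ everywhere. Otherwise $\min_HF\le-1/(16\sqrt k)\le-2\epsilon$, and the output satisfies $F(w)\le-\epsilon$.

In both cases $\|w\|/4-1/2\le F(w)\le1/16+\epsilon$, so $|F^1(w)|\le\|w\|<3$. The PS has no input. The two clients can therefore simulate it, and both learn $w$, by exchanging their uplink messages. Client 1 then sends $F^1(w)$ to accuracy $\epsilon/2$, which takes $O(\log(1/\epsilon))$ bits and decides disjointness. Since $d\ge k^2$, we have $\log_2\binom dk\ge kb/2$. For small enough $c$, the protocol thus uploads at least $c\,b/\epsilon^2$ bits. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:barrier}}

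By scaling, it suffices to treat $G=1$ and $R=\sqrt2$. Let $n=\lceil\sqrt T\rceil$ and $D=4nT$.

\emph{Messages.} A model is a pair $(x,y)$. The entries of $x$ are indexed by $[n]\times[D]$, and those of $y$ by tuples $j=(j_0,\dots,j_n)\in[D]^{n+1}$. Writing $\mathbf e$ for standard basis vectors, let
\[
a_j=\Big(\frac1{\sqrt n}\sum_{k=1}^n\mathbf e_{k,j_k},\ \mathbf e_j\Big),\qquad\|a_j\|^2=2 .
\]
Let $\cS$ be the union of the lines $\R a_j$. We label each broadcast by the index of a line that contains it.

\emph{Losses.} Draw $\theta$ uniformly from $[D]^n$, and let $J_k=\{j:j_k=\theta_k\}$. Define
\begin{align*}
h_k(x,y)&=1-\frac k{4n}-\sqrt n\,x_{k,\theta_k}+\max_{S\subset J_k,\ |S|\le n}\ \sum_{j\in S}y_j,\\
F_k&=\frac1{\sqrt{2n}}\max\{\tfrac14,h_1,\dots,h_k\},\qquad F=F_n .
\end{align*}
Each $h_k$ is convex and $\sqrt{2n}$-Lipschitz, and $F_k$ depends only on $\theta_1,\dots,\theta_k$.

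Let $u$ be the average of $a_{(j_0,\theta)}$ over $j_0\in[D]$. By Lemma~\ref{lem:V}(a), $\|u\|^2+V_C(u)\le2$. Also $h_k(u)\le n/D\le1/4$ for all $k$. So $u$ minimizes $F$, with value $1/(4\sqrt{2n})$.

\emph{A simulated run.} Let $k(t)=\max\{1,\lceil t/n\rceil\}\le n$. Run the scheme, answering the queries made after broadcast $t$ according to $F_{k(t)}$. In this run the first $(k-1)n$ broadcasts are independent of $\theta_k$. So with probability at least $1-nT/D\ge1/2$, for every $k$, none of the first $(k-1)n$ labels lies in $J_k$. Assume this event.

Fix $t\le T$ and let $k=k(t)$. Among the first $t$ labels, at most $n$ lie in $J_k$, and none lies in $J_l$ for $l>k$. Every $(x,y)\in L_t$ equals $\sum_jy_ja_j$, with $y$ supported on those labels. Hence $\sqrt n\,x_{l,\theta_l}=\sum_{j\in J_l}y_j$ for all $l$. It follows that on $L_t$,
\[
h_k\ge1-\frac k{4n}\ge\frac34,\qquad h_l=1-\frac l{4n}<h_k\quad(l>k).
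\]
So $F=F_k$ in a neighborhood of each point of $L_t$, and the true run coincides with the simulated one. Its output has error at least $1/(2\sqrt{2n})$.

Averaged over $\theta$, and therefore for some fixed $\theta$, the expected error is at least $1/(4\sqrt{2n})=GR/(8\sqrt n)$. Since $n\le2\sqrt T$, this is at least $GR/(12\,T^{1/4})$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:topk}}

Let $G=1$ and $B=R\sqrt K$. Put
\[
\ell=\big\lfloor\tfrac14\log_2T\big\rfloor,\qquad M=\Big\lceil\frac{1600KT}{\ell\,2^\ell}\Big\rceil,\qquad M_q=2^{\ell-q}M,\qquad\epsilon=\frac B{12\sqrt{M_0}}.
\]
For large $T$ we have $M\ge KT^{2/3}\ge T^{7/6}$ and $M_0\le3200KT/\ell\le d$. We construct a martingale that stays at distance $\epsilon$ from the span of the broadcasts, and take its final value as the minimizer.

\emph{The martingale.} Split $M_0$ coordinates into $M$ groups of size $2^\ell$. The process has phases $q=0,\dots,\ell-1$. At the start of phase $q$, each group has $2^{\ell-q}$ active coordinates of value $\beta_q=B/M_q$, and all other coordinates are zero. Pair the active coordinates of each group in index order, and write the values of a pair as $(\beta_q+Z,\beta_q-Z)$, with $Z=0$ initially.

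The phase has $2^q$ steps. Let $\alpha_q=\beta_q/(4\cdot2^{q/2})$, and call a pair \emph{free} if $|Z|\le\beta_q-\alpha_q$. In each step, every free pair adds an independent uniform $\pm\alpha_q$ to its $Z$. After the last step, each pair independently becomes $(2\beta_q,0)$ with probability $(\beta_q+Z)/(2\beta_q)$, and $(0,2\beta_q)$ otherwise.

This is a martingale whose groups evolve independently. Its final value $u$ has one entry $B/M$ in each group, so $\|u\|_1=B$ and $\|u\|=B/\sqrt M\le R$.

A pair that stops being free stays so until the phase ends, and has $|Z|>3\beta_q/4$. Since $\E Z^2\le\beta_q^2/16$, this has probability at most $1/9$. By Hoeffding's inequality, at least $M_q/4$ of the $M_q/2$ pairs are free throughout phase $q$, except with probability $e^{-M_q/7}$.

Assign consecutive blocks of the times $t=0,1,\dots$ to the steps, giving $\lfloor M_q/(400K)\rfloor$ times to each step of phase $q$. For large $T$, the blocks cover at least $\ell M_0/(800K)\ge T+1$ times. Let $\mu_t$ be the value of the martingale just after the step whose block contains $t$.

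\emph{The loss.} After broadcast $t$, let $g_t$ be a unit vector orthogonal to $L_t$ with $\ip{g_t}{\mu_t}=\dist(\mu_t,L_t)$. Put
\[
h_t(w)=-\ip{g_t}{w}-\frac{t\epsilon}{4T},\qquad F=\max\{-\epsilon/2,\ h_0,\dots,h_T\}.
\]
Answer the queries made after broadcast $t$ according to $\max\{h_0,\dots,h_t\}$. On $L_t$ we have $h_{t'}=-t'\epsilon/(4T)$ for all $t'\ge t$. So $h_t$ strictly exceeds $-\epsilon/2$ and all later pieces there, and the answers agree with $F$. The output satisfies $F\ge-\epsilon/4$.

It remains to find a realization in which $\ip{g_t}{u}\ge\epsilon/2$ for all $t$. Then $u$ is a minimizer with value $-\epsilon/2$, and the error is at least $\epsilon/4\ge cR\sqrt{(\log T)/T}$.

\emph{Distance to the span.} Let $\xi$ be uniform on $\{\pm1\}^n$, let $\Pi$ be an orthogonal projection of rank $r$, and let $\zeta$ be a standard Gaussian vector. Then
\[
\E e^{\|\Pi\xi\|^2/4}=\E e^{\ip{\Pi\zeta}{\xi}/\sqrt2}\le\E e^{\|\Pi\zeta\|^2/4}=2^{r/2},
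\]
and Markov's inequality gives
\begin{equation}\label{eq:proj}
\Pr\big(\|\xi-\Pi\xi\|^2\le n/2\big)\le2^{r/2}e^{-n/8}.
\end{equation}

Consider a step of phase $q$ whose block starts at time $t_0\le T$, and suppose that $n\ge M_q/4$ pairs are free. Condition on the process before this step. That fixes $L_{t_0}$ and the current value $\mu'$ of the martingale. Restrict all vectors to the first coordinates of the free pairs. For $t$ in the block, the restriction of $\mu_t$ is that of $\mu'$ plus $\alpha_q\xi$, where $\xi$ holds the fresh signs.

The broadcasts after $t_0$ within the block touch a set $S$ of at most $M_q/400\le n/100$ of these coordinates. Let $E_S\subset\R^n$ be spanned by the restrictions of $L_{t_0}$ and $\mu'$ and by the coordinate vectors of $S$. Then
\[
\dist(\mu_t,L_t)\ge\alpha_q\dist(\xi,E_S),\qquad\dim E_S\le T+1+\frac n{100}\le\frac n{50}
\]
for large $T$. There are at most $(100e)^{n/100}$ possible sets $S$. By \eqref{eq:proj} and a union bound, except with probability $e^{-n/20}$,
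\[
\dist(\mu_t,L_t)\ge\alpha_q\sqrt{M_q/8}=\frac B{4\sqrt{8M_0}}\ge\epsilon
\]
throughout the block.

\emph{The final value.} Condition on the process up to $\mu_t$, which fixes $g_t$. Then $\ip{g_t}{u}$ has mean $\ip{g_t}{\mu_t}$ and is a sum of independent terms, one per group. The term of a group is at most $B/M$ times the norm of $g_t$ on that group, in absolute value. Hoeffding's inequality gives
\[
\Pr\big(\ip{g_t}{u-\mu_t}\le-\epsilon/2\big)\le\exp\Big(-\frac{\epsilon^2M^2}{8B^2}\Big)=\exp\Big(-\frac M{1152\cdot2^\ell}\Big).
\]

We have listed $O(T)$ bad events, each of probability $\exp(-\Omega(T^{11/12}))$. For large $T$ some realization avoids them all, and in it $\ip{g_t}{u}\ge\epsilon/2$ for every $t\le T$. \hfill$\square$

\end{document}
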